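# The Cost of an Inexactly Known Inner Product in Fixed Point Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many function evaluations a deterministic algorithm needs, in the worst case, to approximate the fixed point of a self-map of the $n$-dimensional unit ball with absolute error $\varepsilon$. The map is contractive with factor $q$ in an inner product norm, but the inner product is known only up to a relative error $\theta\le1$.

For $\theta=0$ it is known that $\mathrm O(n\ln\frac{2}{\varepsilon(1-q)})$ evaluations suffice. We measure the extra cost of $\theta>0$ in terms of $\Delta=\ln(1+\theta/\sqrt{1-q^2})$. A centroid algorithm adds $\mathrm O(n^2\Delta)$ to this bound. Our main result is that $\Omega(n^2\Delta/\ln n)$ evaluations are necessary for every $\varepsilon<1/2$, provided that $n\ge C$ and $\Delta\ge Cn^2\ln n$, where $C$ is an absolute constant. For the larger class of functions that contract only toward their fixed point, we prove the lower bound $\Omega(n^2\Delta)$ for $\varepsilon<1/2$, $n\ge C$ and $\Delta\ge C\ln n$.

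**Key words:** Fixed points, unknown norm, centroid algorithm, worst case complexity, lower bounds.

## 1 Introduction

Simple iteration converges for every contraction, whether or not we know the norm in which the function contracts. Ellipsoid algorithms [6, 7, 12] are much faster when the contraction factor is close to 1, but they need the norm. They cut with a hyperplane orthogonal to $x-f(x)$, and orthogonality depends on the inner product. We ask how accurately the inner product must be known, and how many evaluations each missing digit costs.

Let $|\cdot|$ denote the Euclidean and the spectral norm, and let $B^n$ be the Euclidean unit ball. We put
$$\mathcal P_\theta=\{P=P^T:\ I\preceq P\preceq(1+\theta)I\},\qquad \|x\|_P=\langle Px,x\rangle^{1/2}.$$
For $0<q<1$, the class $F_n(q,\theta)$ consists of the functions $f:B^n\to B^n$ such that, for some $P\in\mathcal P_\theta$,
$$\|f(x)-f(y)\|_P\le q\|x-y\|_P\qquad\forall x,y\in B^n.\tag{1.1}$$
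The larger class $D_n(q,\theta)$ of *directionally contractive* functions (compare [1]) consists of the continuous $f:B^n\to B^n$ for which (1.1) is required only when $y$ is the fixed point $x^*$.

An algorithm is given $n,q,\theta$ and $0<\varepsilon<1$, but not $P$. It evaluates $f$ exactly at adaptively chosen points and must return $x_\varepsilon$ with $|x_\varepsilon-x^*|\le\varepsilon$. We write $\mathrm{comp}(\cdot,\varepsilon)$ for the least worst case number of evaluations of a deterministic algorithm. Throughout,
$$\delta=\sqrt{1-q^2},\qquad \Delta=\ln(1+\theta/\delta).$$

For $\theta=0$, Huang and Sikorski [7] obtained the bound $\mathrm O(n^2(\ln\frac1\varepsilon+\ln\frac1{1-q}+\ln n))$ and conjectured that it is optimal for $q$ close to 1. Huang, Khachiyan and Sikorski [6] then lowered it to $\mathrm O(n\ln\frac{2}{\varepsilon(1-q)})$. Diakonikolas, Guzmán and Martínez-Rubio [3] recently proved the lower bound $\Omega(n\ln\frac1\varepsilon/\ln n)$, even for randomized algorithms, when $\varepsilon$ is polynomially small in $1/n$ and $1-q$ is smaller still.

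An unknown inner product can be handled in polynomial time by making cuts in a space of affine operators. See Daskalakis, Farina and Zhang [2], who generalize this result and credit it to the paper they cite as [ADF+26]. That space has dimension of order $n^2$. We know of no earlier lower bound showing that an unknown inner product makes the problem harder.

In this paper we prove the following bounds for $0<\theta\le1$, with absolute constants $c,C>0$. First,
$$\mathrm{comp}(F_n(q,\theta),\varepsilon)\le \mathrm{comp}(D_n(q,\theta),\varepsilon)=\mathrm O\Big(n^2\Delta+n\ln\frac{2}{\varepsilon(1-q)}\Big).\tag{1.2}$$
Next, for $n\ge C$ and $\varepsilon<1/2$,
$$\mathrm{comp}(D_n(q,\theta),\varepsilon)\ge c\,n^2\Delta\qquad\text{if }\Delta\ge C\ln n,\tag{1.3}$$
$$\mathrm{comp}(F_n(q,\theta),\varepsilon)\ge c\,\frac{n^2\Delta}{\ln n}\qquad\text{if }\Delta\ge Cn^2\ln n.\tag{1.4}$$
The bound (1.2) is a sharp count for the approach of [2]. The main result is (1.4).

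To interpret these bounds, fix $n\ge C$ and $\varepsilon<1/2$, put $\theta=(1-q)^a$, and let $q\to1$. If $a>1/2$, then $\mathrm O(n\ln\frac1{1-q})$ evaluations suffice, as for a known inner product. If $0\le a<1/2$, the complexity is of order
$$\Big(\frac12-a\Big)\,n^2\ln\frac1{1-q}$$
for $D_n$, and within a factor $\ln n$ of this for $F_n$, apart from the additive term $\mathrm O(n\ln\frac1{1-q})$. Thus the factor $n^2$ conjectured in [7] is real, up to $\ln n$, once the inner product is known to substantially fewer digits than $\sqrt{1-q}$.

Section 2 collects the tools, and Section 3 describes the algorithm. In Section 4 we prove the three bounds and list open problems.

## 2 Preliminaries

### 2.1 A fixed point bounding lemma

We use the bounding lemma of [12] in the following form.

**Lemma 2.1** *Let $f\in D_n(q,\theta)$, with matrix $P$. For $r=x-f(x)$ and $d=x-x^*$ we have*
$$\langle Pd,r\rangle\ge\delta|d||r|,\qquad \frac{1-q}{\sqrt{1+\theta}}\,|d|\le|r|\le2\sqrt{1+\theta}\,|d|.$$

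*Proof.* Squaring $\|d-r\|_P\le q\|d\|_P$ gives $2\langle Pd,r\rangle\ge\|r\|_P^2+\delta^2\|d\|_P^2\ge2\delta|d||r|$. The triangle inequality gives $(1-q)\|d\|_P\le\|r\|_P\le2\|d\|_P$. ∎

### 2.2 Convex bodies

Let $K\subset R^j$ be a convex body.

**Theorem 2.1** (Grünbaum [4]) *A closed half space that does not contain the centroid of $K$ in its interior contains at most the fraction $1-1/e$ of the volume of $K$.*

**Theorem 2.2** (John [8]) *There are a point $z$ and an ellipsoid $E$ centered at the origin such that $z+E\subset K\subset z+jE$.*

We also need an elementary fact. If a linear functional has a range of length $l$ on $K$, then its density under the uniform distribution on $K$ is at most $j/l$. Indeed, $K$ contains the two cones that join any level section to a minimizer and a maximizer of the functional.

### 2.3 Sheared inner products

Let $2m<n$ and $0<\kappa\le\theta/3\le1/3$. We write points of $R^n$ as
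$$X=(\kappa u,w,s),\qquad u,w\in R^m,\quad s\in R^{n-2m},$$
and fix a unit vector $s_0\in R^{n-2m}$. For an $m\times m$ matrix $A$ with rows $a_i$ and $|A|\le1$, let
$$P_A=\begin{bmatrix}I&-\kappa A&0\\-\kappa A^T&I&0\\0&0&I\end{bmatrix}.$$
Its eigenvalues lie in $[1-\kappa,1+\kappa]$. Hence $P_A/(1-\kappa)\in\mathcal P_\theta$, and we may use $P_A$ in (1.1).

For $g=(g_u,g_w)$ and $d=(d_u,d_w)$ in $R^{2m}$ we put
$$[g,d]_A=\langle g_u,d_u-Ad_w\rangle+\langle g_w,d_w\rangle .$$
A vector field $\Phi$ on a convex domain in $R^{2m}$ is *$A$-monotone* if $[\Phi(x)-\Phi(x'),x-x']_A\ge0$ for all $x,x'$. For a Lipschitz field this is equivalent to $[\Phi'(x)d,d]_A\ge0$ for almost every $x$ and all $d$.

### 2.4 A rule for choosing directions

The following is a variant of the resisting oracle of Nemirovsky and Yudin [10]. We keep a list of *recorded* points of $R^m$, initially empty, and a list of orthonormal vectors, initially one vector $v_1$.

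To *submit* a point $w$, we check whether its distance from the span of the recorded points exceeds $m^{-3}$. If so, we record $w$ and append a unit vector orthogonal to all recorded points and all earlier $v_j$. This is possible while fewer than $m/2$ points are recorded.

After $w$ has been submitted, the last vector of the list and all vectors appended later satisfy
$$|\langle v_j,w\rangle|\le m^{-3}.\tag{2.1}$$
For the final list we put $w^*=\frac1m\sum_jv_j$. Then $\langle v_j,w^*\rangle=1/m$ and $|w^*|\le m^{-1/2}$.

## 3 Lifted Centroid Algorithm

As in [2], we search for the affine operator $x\mapsto Px-Px^*$ instead of the point $x^*$. By Lemma 2.1, each evaluation gives a linear inequality for its coefficients.

**Algorithm LC:**

**Step 0** Let $K_0=\{(Q,p):Q\in\mathcal P_\theta,\ |p|\le2+\theta\}$ and $i=0$.

**Step 1** Let $(Q_i,p_i)$ be the centroid of $K_i$. Let $x_i$ minimize $\frac12\langle Q_ix,x\rangle-\langle p_i,x\rangle$ over $B^n$.

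**Step 2** Evaluate $r_i=x_i-f(x_i)$. If $|r_i|\le\varepsilon(1-q)/\sqrt{1+\theta}$, return $x_i$.

**Step 3** Let $K_{i+1}=\{(Q,p)\in K_i:\langle Qx_i-p,r_i\rangle\ge0\}$. Increase $i$ by one and go to Step 1.

By Lemma 2.1, the returned point is an $\varepsilon$-approximation. We count only function evaluations, and not the cost of finding centroids.

## 4 Complexity analysis

### 4.1 Cost of the LC algorithm

**Theorem 4.1** *For $\theta>0$ and $f\in D_n(q,\theta)$, Algorithm LC uses at most*
$$1+H\left(\frac{n(n+1)}2\ln\max\Big\{1,\frac{2\theta}\delta\Big\}+n\ln\frac{4(1+\theta)(2+\theta)}{\varepsilon(1-q)\delta}\right)$$
*evaluations, where $H=-1/\ln(1-1/e)\approx2.18$.*

*Proof.* Since $f(x_i)\in B^n$, the optimality of $x_i$ gives $\langle Q_ix_i-p_i,r_i\rangle\le0$. By Theorem 2.1, each execution of Step 3 multiplies the volume by at most $1-1/e$.

Whenever Step 3 is executed, Lemma 2.1 gives $|x_i-x^*|\ge\varepsilon':=\varepsilon(1-q)/(2+2\theta)$. Let $Q\in\mathcal P_\theta$, $|Q-P|\le\delta/2$ and $|p-Qx^*|\le\delta\varepsilon'/2$. Then $(Q,p)\in K_0$ and
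$$\langle Qx_i-p,r_i\rangle\ge|r_i|\Big(\delta|x_i-x^*|-\frac\delta2|x_i-x^*|-\frac{\delta\varepsilon'}2\Big)\ge0,$$
so $(Q,p)$ is never removed. The admissible $Q$ include all of $P+t(\mathcal P_\theta-P)$, where $t=\min\{1,\delta/(2\theta)\}$. Therefore
$$(1-1/e)^i\ge\frac{\mathrm{Vol}(K_i)}{\mathrm{Vol}(K_0)}\ge t^{n(n+1)/2}\Big(\frac{\delta\varepsilon'}{2(2+\theta)}\Big)^n.\qquad∎$$

Since $\ln\max\{1,2\theta/\delta\}\le2\Delta$ and $\delta^2\ge1-q$, this proves (1.2). The quadratic term vanishes for $\theta\le\delta/2$.

### 4.2 Lower bound for directionally contractive functions

From now on $m$ is larger than a suitable absolute constant, and we use this without comment in numerical inequalities. We may assume that an algorithm never evaluates twice at the same point.

**Theorem 4.2** *There are absolute constants $c,C>0$ such that $\mathrm{comp}(D_n(q,\theta),\varepsilon)\ge cn^2\Delta$ whenever $n\ge C$, $0<\theta\le1$, $\varepsilon<1/2$ and $\Delta\ge C\ln n$.*

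*Proof.* Let $m=\lfloor(n-1)/2\rfloor$, $k=\lfloor m/3\rfloor$, $\kappa=\theta/m^2$ and $y=4\delta/\kappa$. The adversary keeps a convex set $K_i$ of candidates for the row $a_i$, initially $m^{-1/2}B^m$. At $X=(\kappa u,w,s)$ it answers $f(X)=X-2\delta g$, where $g$ is given by the first applicable rule.

1. If $|X|>0.9$, then $g=X$.
2. If, for some $i$ and $\sigma=\pm1$, the inequality $\sigma(u_i-\langle a_i,w\rangle)\ge y$ holds on at least a quarter of $K_i$, then $K_i$ is cut down to that part and $g=(\sigma e_i,0,0)$.
3. Otherwise $w$ is submitted and $g=(0,-v,0)$, where $v$ is the last vector of the list.

Suppose that the algorithm stops before $k$ points are recorded. Choose $a_i\in K_i$, and let $X^*=(\kappa Aw^*,w^*,\pm s_0/2)$, so that $|X^*|\le0.6$. In the three cases, $\langle P_Ag,X-X^*\rangle$ is at least
$$0.27-2\kappa,\qquad \kappa y,\qquad m^{-1}-m^{-3}-2\kappa,$$
respectively. Each of these is at least $4\delta$, since $\delta\le1/(n^C-1)$. At every evaluation point we thus have
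$$\|f(X)-X^*\|_{P_A}^2\le\|X-X^*\|_{P_A}^2-8\delta^2<q^2\|X-X^*\|_{P_A}^2 .$$
Let $f=X^*$ outside small disjoint balls around the evaluation points. Inside each ball, interpolate radially between the answer and $X^*$. Since the inequalities are strict, $f\in D_n(q,\theta)$ if the balls are small enough. This works for both signs, and the two fixed points are at distance 1. Hence the algorithm fails.

A correct algorithm therefore causes $k$ points to be recorded. When $w$ is recorded, at least half of each $K_i$ lies in the slab $|u_i-\langle a_i,w\rangle|<y$. By Section 2.2, the range of $\langle\cdot,w\rangle$ on $K_i$ has length at most $4my$. So the projection of $K_i$ onto the span of the $k$ recorded points has volume at most $(4m^4y)^k$. Using $\mathrm{Vol}(B^{j-1})\le j\,\mathrm{Vol}(B^j)$, we see that $K_i$ retains at most the fraction $(m^6y)^k\le e^{-k\Delta/2}$ of its initial volume.

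One evaluation divides $\prod_i\mathrm{Vol}(K_i)$ by at most 4. Thus at least $mk\Delta/(2\ln4)$ evaluations were made. ∎

### 4.3 One phase of the adversary for contractive functions

We first explain why a new construction is needed. A contraction cannot jump between the answers used above. By bisection an algorithm can reach the layers where the answers must be interpolated, and there a single exact value can reveal many real parameters of $P$.

Our adversary therefore works in phases that are too short for these layers to be found. After each phase it fixes an interpolant that is monotone for a whole family of matrices $A$ at once. Further evaluations of this interpolant say nothing about which member of the family is the true one. The next phase hides further digits of $A$ in a small region that the algorithm has not visited.

We put
$$k=\lfloor m/10\rfloor,\qquad \nu=m^{-100},\qquad \mu=\nu/m,\qquad \alpha=\sqrt\mu/m,\qquad \mathcal B=3B^{2m}.$$
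A phase starts from nondegenerate ellipsoids $S_1,\dots,S_m\subset\alpha B^m$ centered at the origin, and from fresh lists as in Section 2.4. It keeps convex bodies $K_i$ of pairs $(a_i,b_i)$, initially $K_i=S_i\times[-\mu,\mu]$.

**Tests.** Let $x=(u,w)$ be an evaluation point, and let $\zeta_i=u_i-\langle a_i,w\rangle-b_i$. Let $\pi(y)$ be the sum over $i$ of the fractions of $K_i$ on which $|\zeta_i|>y$. This is a continuous function of $y$. A *test at level* $y_0>0$ has two possible outcomes.

- If $\pi(y_0)\le1/2$, the test *passes*. We set $y=y_0$ and cut every $K_j$ down to $\{|\zeta_j|\le y\}$.
- Otherwise we choose $y>y_0$ with $\pi(y)=1/2$. The test *selects* a pair $(i,\sigma)$ such that $\sigma\zeta_i\ge y$ on at least the fraction $1/(4m)$ of $K_i$. We cut $K_i$ down to this part, and every other $K_j$ down to $\{|\zeta_j|\le y\}$.

The product of the volumes is divided by at most 2 in the first case and by at most $8m$ in the second. Kerger [9] uses similar row-wise quantile cuts for derivative-free optimization.

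**Answers.** For the current list of vectors $v_j$, let $l_j(w)=1-j/m-m\langle v_j,w\rangle$ and
$$\varphi(w)=\nu\max_p\Big\{\sum_jp_jl_j(w)-\frac{|p|^2}{4m}\Big\},$$
where $p$ ranges over probability vectors. This is a local smoothing of a maximum, as in [5, 11].

Given $x\in\mathcal B$, we test at level $4m\nu$. If the test passes, we submit $w$ and then test at level $\varphi(w)$. We put $G(x)=(\sigma e_i,0)$ if either test selects $(i,\sigma)$, and $G(x)=(0,\nabla\varphi(w))$ if both pass. The answer is
$$\Phi(x)=R(x)+\frac{\chi(x)}{10}\big(G(x)+(0,\mu w)\big),\tag{4.1}$$
where
$$R(x)=\min\{|x|,2(|x|-1)_+\}\frac{x}{|x|},\qquad \chi(x)=\min\{1,(3-|x|)_+\},$$
and $R(0)=0$. The phase ends as soon as $2k+1$ points have been recorded or $m^2$ answers have been given. In the first case we call it *complete*.

The function $\varphi$ is convex, and $\varphi\le4m\nu$ for $|w|\le3$. Its gradient $-m\nu\sum p_jv_j$, taken at the optimal $p$, is 1-Lipschitz. Suppose that $w$ has just been submitted and $v_j$ is the last vector. By (2.1) we have $\varphi(w)\ge\nu/2$. Also, every later piece satisfies $l_{j'}(w)\le l_j(w)-1/(2m)$ and so receives weight zero at $w$. Hence $\varphi(w)$ and $\nabla\varphi(w)$ never change afterwards.

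From now on $\varphi$ is the final function of the phase. For every evaluation point, the number $y$ from its last test satisfies
$$y\ge\max\{\varphi(w),\nu/2\},\qquad\text{with }y=\varphi(w)\text{ if both tests passed.}\tag{4.2}$$

Let $V(S)$ be the product of the $k$ smallest semi-axes of an ellipsoid $S$.

**Lemma 4.1** *Suppose that a phase ends after $N$ evaluations. There are a matrix $\hat A$ with rows $\hat a_i$, a point $\hat x$, nondegenerate centered ellipsoids $S_i^+\subset\alpha B^m$ with $\hat a_i+\sqrt\nu\,S_i^+\subset S_i$, and a field $\Phi$ on $\mathcal B$ with the following properties.*

*(a) $\Phi$ agrees with all answers and has Lipschitz constant $m^{\mathrm O(m^2)}$. Also $|\Phi|\le4$, and $\Phi(x)=x$ for $|x|=3$.*

*(b) $\Phi$ is $A$-monotone for every $A$ with rows $a_i\in\hat a_i+\sqrt\nu\,S_i^+$.*

*(c) Let*
$$T(u,w)=\hat x+\mu(\sqrt\nu\,u+\hat Aw,\ w),\qquad W(u,w)=\frac{\mu^2}{10}\big(u/\sqrt\nu,\ w\big).$$
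*Then $T(\mathcal B)$ lies in the unit ball and contains no evaluation point of the phase, and $\Phi\circ T=W$ on $\mathcal B$.*

*(d) $\prod_iV(S_i^+)\ge m^{\pm17km}(16m)^{-N}\prod_iV(S_i)$, with the plus sign if the phase is complete and the minus sign otherwise.*

*Proof.* **The ellipsoids.** Let $\rho_i$ be the fraction of its initial volume that $K_i$ retains. Then $\prod\rho_i\ge(16m)^{-N}$. By Theorem 2.2 there are points $(\hat a_i,\hat b_i)$ and centered ellipsoids $E_i\subset R^{m+1}$ with
$$(\hat a_i,\hat b_i)+2E_i\subset K_i\subset(\hat a_i,\hat b_i)+3mE_i.\tag{4.3}$$
Let $\|\cdot\|_{E_i}$ be the norm with unit ball $E_i$, and let
$$E_i'=\{(a,b):\|(a,b)\|_{E_i}^2+|a|^2/\mu^2\le1\}.$$
Since $|a|\le\alpha$ on $E_i$, we have $\frac{\mu}{2\alpha}E_i\subset E_i'\subset E_i$.

Let $\tilde S_i\subset S_i$ and $S_i'$ be the projections of $E_i$ and $E_i'$ onto the $a$-coordinates. A semi-axis $t$ of $\tilde S_i$ corresponds to the semi-axis $t(1+t^2/\mu^2)^{-1/2}\le\mu$ of $S_i'$. We define
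$$S_i^+=m^{-5}\nu^{-1/2}S_i'.$$
Then $S_i^+\subset\alpha B^m$, and $\hat a_i+\sqrt\nu\,S_i^+\subset\hat a_i+\tilde S_i\subset S_i$.

**Proof of (d).** By (4.3), $\mathrm{Vol}(\tilde S_i)\ge(3m)^{-m}\rho_i\mathrm{Vol}(S_i)$. Each ordered semi-axis of $\tilde S_i$ is at most the corresponding one of $S_i$. Hence
$$V(\tilde S_i)\ge(3m)^{-m}\rho_iV(S_i)\ge m^{-12k}\rho_iV(S_i).$$
Passing from $\tilde S_i$ to $S_i^+$ preserves the order of the semi-axes and multiplies a semi-axis $t$ by
$$m^{-5}\nu^{-1/2}(1+t^2/\mu^2)^{-1/2}.\tag{4.4}$$
As $t\le\alpha$, this factor is at least $m^{-5}$. This proves (d) with the minus sign.

Now let the phase be complete, with recorded points $w_0,\dots,w_{2k}$. Each of them passed the test at level $4m\nu$. By (4.3), $|\langle a,w_j-w_0\rangle|\le4m\nu$ for all $a\in\tilde S_i$.

Each difference $w_j-w_0$ has length at most 6 and distance at least $m^{-3}$ from the span of the earlier ones. So the matrix of these $2k$ columns has singular values at most $m$, with product at least $m^{-6k}$. Its $k$ largest singular values are therefore at least $m^{-7}$. Thus in some $k$-dimensional subspace every unit vector has the form $\sum c_j(w_j-w_0)$ with $\sum|c_j|\le m^8$.

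By the Courant–Fischer theorem, the $k$ smallest semi-axes of $\tilde S_i$ are at most $4m^9\nu=4m^{10}\mu$. For them (4.4) is at least $m^{34}$. This proves (d) with the plus sign.

**The interpolant.** We smooth each row on a scale that varies with $w$ and follows the uncertainty left in that row. Let
$$h_i(w)=\max_{(a,b)\in E_i'}\big(\langle a,w\rangle+b\big),\qquad N_i(d)=\max_{a\in S_i'}\langle a,d\rangle\le\mu|d|.$$
Some segment of $K_i$ parallel to the $b$-axis has length at least $2\mu\rho_i$. By (4.3), this gives $h_i\ge\frac{\mu}{2\alpha}\cdot\frac{\mu\rho_i}{3m}$. Also $|a|,|b|\le\mu$ on $E_i'$. Since $N\le m^2$,
$$m^{-2m^2}\le h_i(w)\le4\mu\qquad\text{for }|w|\le3.\tag{4.5}$$

Put $\gamma=m^{-3}$ and $\tau_i=h_i^{1+\gamma}$. By (4.5), $h_i/2\le\tau_i\le h_i$. Along a line with direction $d$, the function $h_i$ is convex and $h_i^2$ is a quadratic with leading coefficient $N_i(d)^2$. So $h_ih_i''+h_i'^2=N_i(d)^2$, and
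$$\tau_i''=(1+\gamma)h_i^{\gamma-1}\big(h_ih_i''+\gamma h_i'^2\big)\ge\frac{\gamma N_i(d)^2}{4\tau_i}.\tag{4.6}$$

Let $\iota=e^{-1/\gamma}$. Define $\beta\in C^2[0,1]$ by
$$\beta(0)=\beta(1)=0,\qquad \beta''(\lambda)=-\frac{\gamma}{\min\{\lambda,1-\lambda\}+\iota}.$$
Then $|\beta'|\le\gamma\ln(1+\frac1{2\iota})\le1$. Since $\beta''\le-\gamma$, we also have $\beta(\lambda)\ge\frac\gamma4\min\{\lambda,1-\lambda\}$.

We use the coordinates $(z,w)$, where $z=u-\hat Aw-\hat b$. Note that $|z|\le4$ on $\mathcal B$. Let
$$\psi(z,w)=\frac\nu4+\frac{|z|^2}{2m}-\mu\langle w^*,w\rangle .$$
For a probability vector $\lambda$ with the $2m+2$ components $\lambda_{i\sigma},\lambda_0,\lambda_*$, let
$$\Psi=\sum_{i,\sigma}\big(\sigma\lambda_{i\sigma}z_i+\beta(\lambda_{i\sigma})\tau_i(w)\big)+\lambda_0\varphi(w)+\lambda_*\psi(z,w)-\frac{\nu\lambda_*^2}{16}.$$
On the simplex, $\Psi$ is strongly concave in $\lambda$ with modulus $m^{-\mathrm O(m^2)}$. Let $\lambda(x)$ be its unique maximizer. We define $G(x)=(\nabla_z\Psi,\nabla_w\Psi)$ at $\lambda=\lambda(x)$, and we define $\Phi$ on $\mathcal B$ by (4.1).

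**Proof of (a).** The gradient $\nabla_\lambda\Psi$ is $m^{\mathrm O(1)}$-Lipschitz in $x$. By (4.5), the second derivatives of $\Psi$ in $(z,w)$ are at most $m^{\mathrm O(m^2)}$. Hence $\lambda$, $G$ and $\Phi$ are $m^{\mathrm O(m^2)}$-Lipschitz. Also $|G+(0,\mu w)|\le2$, so $|\Phi|\le4$. Clearly $\Phi(x)=x$ for $|x|=3$.

Let $x$ be an evaluation point, with $y$ as in (4.2). By (4.3), every unselected row satisfies $|z_j|+2h_j\le y$, and a selected pair satisfies $\sigma z_i-2h_i\ge y$. Consider the vertex $\lambda_{i\sigma}=1$ of the simplex if $(i,\sigma)$ was selected, and the vertex $\lambda_0=1$ otherwise.

Each partial derivative $\partial\Psi/\partial\lambda_{j\sigma'}$ is within $h_j$ of $\sigma'z_j$. Moreover,
$$\psi\le\frac\nu3+\frac{2\|z\|_\infty}{\sqrt m}\le\frac{2y}3+\frac{\|z\|_\infty}6 .$$
So at this vertex the partial derivative in the nonzero component is at least $\max\{y,\|z\|_\infty/2\}$, and all the others are at most this number. Hence the vertex is $\lambda(x)$. Since $\beta(0)=\beta(1)=0$, the vector $G(x)$ is the one that was used in the answer.

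**Proof of (c).** Let $\hat x=(\hat Aw^*+\hat b,w^*)$. For $(u',w')\in\mathcal B$, the point $T(u',w')$ lies in the unit ball and has coordinates $z=\mu\sqrt\nu\,u'$ and $w=w^*+\mu w'$. There
$$\varphi\le3m\mu\nu\le\nu/10,\qquad |z_i|+h_i\le5\mu\le\nu/10,\qquad \psi-\nu/8\ge\nu/10 .$$
So the maximizer is the vertex $\lambda_*=1$. In particular, the point is not an evaluation point. The value of $\Phi$ there is $\frac1{10}(z/m,\mu(w-w^*))=W(u',w')$.

**Proof of (b).** Fix a point at which $\lambda$ and $\nabla\varphi$ are differentiable; almost every point is such. A dot denotes the derivative in a direction $d=(d_u,d_w)$. We write $N_i=N_i(d_w)$ and $\bar d=(\dot z,d_w)$.

The optimality conditions at two points imply that the increments of $\nabla_\lambda\Psi$ and $\lambda$ have a nonnegative inner product. Therefore the mixed second derivative of $\Psi$ in the directions $\bar d$ and $\dot\lambda$ is at least $-\Psi_{\lambda\lambda}[\dot\lambda,\dot\lambda]$. Using also the convexity of $\varphi$, we get
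$$\langle\dot G,\bar d\rangle\ge\sum_{i,\sigma}\Big(\beta(\lambda_{i\sigma})\tau_i''+|\beta''(\lambda_{i\sigma})|\tau_i\dot\lambda_{i\sigma}^2\Big)+\frac{\lambda_*|\dot z|^2}m+\frac{\nu\dot\lambda_*^2}8 .\tag{4.7}$$
Next,
$$[\dot G,d]_A=\langle\dot G,\bar d\rangle-\langle\dot G_u,(A-\hat A)d_w\rangle,\qquad G_u=\sum_{i,\sigma}\sigma\lambda_{i\sigma}e_i+\frac{\lambda_*z}m .$$
The $i$th row of $A-\hat A$ lies in $m^{-5}S_i'$, so $|A-\hat A|\le\mu$ and
$$|\langle\dot G_u,(A-\hat A)d_w\rangle|\le m^{-5}\sum_{i,\sigma}|\dot\lambda_{i\sigma}|N_i+\Big(|\dot\lambda_*|+\frac{\lambda_*|\dot z|}m\Big)\mu|d_w| .\tag{4.8}$$

We compare (4.7) and (4.8) term by term. Fix $(i,\sigma)$ and put $t=\min\{\lambda_{i\sigma},1-\lambda_{i\sigma}\}$. Since $\iota=e^{-m^3}$, (4.5) gives $\gamma^2\iota N_i^2/(16\tau_i)\le\mu|d_w|^2/(8m)$. By (4.6), the $(i,\sigma)$ term of (4.7), increased by $\mu|d_w|^2/(8m)$, is thus at least
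$$\frac{\gamma^2(t+\iota)N_i^2}{16\tau_i}+\frac{\gamma\tau_i\dot\lambda_{i\sigma}^2}{t+\iota}\ge\frac{\gamma^{3/2}}2|\dot\lambda_{i\sigma}|N_i\ge m^{-5}|\dot\lambda_{i\sigma}|N_i .$$
By completing squares, the last two terms of (4.7) minus the last term of (4.8) are at least
$$-\Big(\frac{2\mu^2}\nu+\frac{\mu^2}{4m}\Big)|d_w|^2\ge-\frac\mu4|d_w|^2 .$$
Summing, we obtain $[\dot G,d]_A\ge-\mu|d_w|^2/2$, that is,
$$[\dot G+(0,\mu d_w),d]_A\ge\mu|d_w|^2/2.\tag{4.9}$$

It remains to account for $R$ and $\chi$. The rows of $A$ lie in $\alpha B^m$, so $|A|^2\le\mu/m$. For $|x|<2$ we have $\chi=1$, and $R'$ is symmetric with eigenvalues in $[0,2]$. Hence
$$[\dot R,d]_A\ge\tfrac12|\dot R|^2-|\dot R||A||d_w|\ge-\frac{\mu}{2m}|d_w|^2,$$
which is outweighed by one tenth of (4.9). For $2<|x|<3$ we have $R(x)=x$ and $|\dot\chi|\le|d|$. With (4.9) this gives
$$[\dot\Phi,d]_A\ge(1-|A|)|d|^2-\tfrac15(1+|A|)|d|^2\ge0.\qquad∎$$

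### 4.4 Nesting the phases

**Lemma 4.2** *There is an absolute constant $C_1$ with the following property. Let $J\ge1$ be an integer and $\Lambda=m^{C_1(J+m^2)}$. An adversary can answer any adaptive sequence of fewer than $Jm^2/4$ evaluations of a field on $R^{2m}$ so that the answers agree with a field $\Phi$ for which:*

*(i) $\Phi$ is $\Lambda$-Lipschitz, $|\Phi(x)-x|\le0.07$ for all $x$, and $\Phi$ is $A$-monotone for some $A$ with $|A|\le1$;*

*(ii) for some $x^\circ$ with $|x^\circ|\le0.01$, the ball of radius $2/\Lambda$ around $x^\circ$ contains no evaluation point, and on this ball $\Phi(x)=M(x-x^\circ)$ for a matrix $M$ with $|M^{-1}|\le\Lambda$.*

*Proof.* Phase 1 starts with $S_i=\alpha B^m$. Each later phase starts with the ellipsoids $S_i^+$ of its predecessor. Let $\Phi_p,T_p,\hat A_p$ be the objects that Lemma 4.1 gives for phase $p$. Put
$$U_p=T_1\circ\dots\circ T_{p-1},\qquad \mathcal B_p=U_p(\mathcal B),$$
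so that $\mathcal B_1=\mathcal B$. We define $\Phi(x)=x$ outside $\mathcal B_1$, and
$$\Phi=W^{p-1}\circ\Phi_p\circ U_p^{-1}\qquad\text{on }\mathcal B_p\setminus\mathcal B_{p+1}.\tag{4.10}$$
During phase $p$, the field is already fixed outside $\mathcal B_p$, and evaluations there are answered accordingly. A point $x\in\mathcal B_p$ is passed to the phase as $U_p^{-1}(x)$, and $W^{p-1}$ is applied to the answer.

Suppose that $J$ phases end within $N$ evaluations, and that $J'$ of them are not complete. Then $N\ge J'm^2$. Also $V(S_i)\le\alpha^k$ always, with equality at the start. So Lemma 4.1(d) gives
$$(16m)^N\ge m^{17km(J-2J')}.$$
The first inequality if $J'\ge J/4$, and the second otherwise, yields $N\ge Jm^2/4$. Thus fewer than $J$ phases have ended when the evaluations stop. We finish the current phase, say phase $j\le J$, by arbitrary extra evaluations. On $\mathcal B_{j+1}$ we let $\Phi=W^j\circ U_{j+1}^{-1}$.

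By Lemma 4.1(a) and (c), $\Phi$ is continuous and agrees with all answers, and $\mathcal B_{j+1}$ contains no evaluation point.

Put $A_{j+1}=0$ and $A_p=\hat A_p+\sqrt\nu\,A_{p+1}$. By backward induction, the rows of $A_p$ lie in the starting ellipsoids of phase $p$, and Lemma 4.1(b) shows that $\Phi_p$ is $A_p$-monotone. The identity field is $A_{j+1}$-monotone. If $L_p$ is the linear part of $T_p$, then
$$[Wg,L_pd]_{A_p}=\frac{\mu^3}{10}[g,d]_{A_{p+1}} .$$
Hence, with $A=A_1$, the inequality $[\Phi'(x)d,d]_A\ge0$ holds almost everywhere on each piece (4.10) and on $\mathcal B_{j+1}$. It also holds outside $\mathcal B_1$, since $|A|\le1$. So $\Phi$ is $A$-monotone.

The maps $L_p$ and $W$ have norm at most 1, and their inverses have norm $m^{\mathrm O(1)}$. This gives the Lipschitz bound and $|\Phi(x)-x|\le7$. It also shows that $\mathcal B_{j+1}$ contains a ball of radius $m^{-\mathrm O(J)}$ around $U_{j+1}(0)\in B^{2m}$. On this ball $\Phi$ is affine and vanishes at the center, and the inverse of its linear part has norm $m^{\mathrm O(J)}$. Replacing $\Phi(x)$ by $\Phi(100x)/100$ throughout, we obtain (i) and (ii). ∎

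### 4.5 Lower bound for contractive functions

**Theorem 4.3** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, $0<\theta\le1$, $\varepsilon<1/2$ and $\ell:=\Delta/\ln n\ge C$. Then*
$$\mathrm{comp}(F_n(q,\theta),\varepsilon)\ge c\,\ell\min\{n^2,\ell\}.$$
*In particular, (1.4) holds.*

*Proof.* Let $J=\lfloor c_1\ell\rfloor$ and $m=\min\{\lfloor(n-1)/2\rfloor,\lfloor\sqrt J\rfloor\}$. Take $\Lambda$ from Lemma 4.2 and put $\Gamma=2\Lambda^4$. Then $\ln\Lambda\le2C_1c_1\Delta$. If the constant $c_1$ is small and $C$ is large, then $m$ is as large as required and
$$12\Gamma^3\le e^\Delta-1=\theta/\delta.\tag{4.11}$$
We show that fewer than $Jm^2/4$ evaluations do not suffice.

**Two functions with the same answers.** Let $\Phi$ and $A$ be as in Lemma 4.2. By (ii), the field $\Phi(x)+\Lambda^{-2}x$ vanishes at
$$\bar x=x^\circ-\Lambda^{-2}(M+\Lambda^{-2}I)^{-1}x^\circ,$$
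and $|\bar x-x^\circ|\le1/\Lambda$. So the function $\omega(x)=(1-\Lambda|x-\bar x|)_+$ vanishes at all evaluation points.

Let $\Pi$ be the projection onto $\frac12B^{n-2m}$. For $\xi=(x,s)=(u,w,s)$ and $\sigma=\pm1$, define
$$Y(\xi)=\Big(\Phi(x)+\Lambda^{-2}x,\ \ s-\Pi s+\Lambda^{-4}\big(s-\tfrac\sigma2\,\omega(x)s_0\big)\Big).$$
With $\kappa=\theta/(3\Gamma)$, $t=\kappa^2/(4\Gamma^3)$ and $X=(\kappa u,w,s)$, put
$$g(X)=\big(Y_u(\xi)/\kappa,\ Y_w(\xi),\ Y_s(\xi)\big),\qquad f_\sigma(X)=X-t\,g(X).$$
The adversary answers an evaluation of $f$ by one evaluation of $\Phi$, using these formulas with $\omega=0$. The answers agree with both $f_1$ and $f_{-1}$. These functions have fixed points in $B^n$, given by $\xi=(\bar x,\pm s_0/2)$, at distance 1 from each other. It remains to check that both functions belong to $F_n(q,\theta)$.

**Contractivity.** We write $d\xi,dX,dY,dg$ for increments between two points. The field $Y$ is $\Gamma$-Lipschitz. The field $s-\Pi s$ is monotone, and $[x,x]_A\ge|x|^2/2$. By the $A$-monotonicity of $\Phi$,
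$$\langle dY,d\xi\rangle-\langle dY_u,A\,dw\rangle\ge\frac{|dx|^2}{2\Lambda^2}+\frac{|ds|^2}{\Lambda^4}-\frac{|dx||ds|}{2\Lambda^3}\ge\frac{|d\xi|^2}\Gamma .$$
Consequently
$$\langle P_A\,dg,dX\rangle=\langle dY,d\xi\rangle-\langle dY_u,A\,dw\rangle-\kappa^2\langle du,A\,dY_w\rangle\ge\frac{|d\xi|^2}{2\Gamma}.$$
Also $\|dg\|_{P_A}^2\le2\Gamma^2|d\xi|^2/\kappa^2$ and $\|dX\|_{P_A}^2\le2|d\xi|^2$. Thus
$$\|dX-t\,dg\|_{P_A}^2\le\|dX\|_{P_A}^2-\frac t{2\Gamma}|d\xi|^2\le\Big(1-\frac{\theta^2}{144\,\Gamma^6}\Big)\|dX\|_{P_A}^2 .$$
By (4.11), the last factor is at most $q^2$.

**Invariance of the ball.** By Lemma 4.2(i), $|Y(\xi)-\xi|\le0.6+\Lambda^{-2}|\xi|$. If $|\xi|\ge0.9$, then
$$\langle g,X\rangle=\langle Y,\xi\rangle\ge0.3|\xi|^2,\qquad |g|\le2|\xi|/\kappa,$$
and so $|f_\sigma(X)|\le|X|$. If $|\xi|<0.9$, then $|f_\sigma(X)|\le0.9+2t/\kappa\le1$. Hence $f_\sigma$ maps $B^n$ into itself. ∎

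### 4.6 Conclusions

1. For $\theta\le\frac12\sqrt{1-q^2}$, the bound of Theorem 4.1 has the same order as the bound of [6] for a known inner product. Beyond this precision, in the range of (1.4), the cost per missing digit is between order $n^2/\ln n$ and order $n^2$ evaluations. A further digit of accuracy in the fixed point adds only $\mathrm O(n)$ to the upper bound.

2. Suppose that $n\Delta\ge\ln\frac2{\varepsilon(1-q)}$. Under the assumptions of (1.3), Algorithm LC is optimal on $D_n(q,\theta)$ to within a constant. Under the assumptions of (1.4), it is optimal on $F_n(q,\theta)$ to within a factor $\mathrm O(\ln n)$.

3. We have not determined whether this factor $\ln n$ can be removed. In our proof it arises because a test may select any of $2m$ answers. By Theorem 4.2, an algorithm that gains this factor would have to use (1.1) for pairs of points other than $(x,x^*)$.

4. Theorem 4.3 reaches the order $n^2\Delta/\ln n$ only when $\Delta$ is at least of order $n^2\ln n$. The complexity of $F_n(q,\theta)$ for smaller $\Delta$ remains open. Both adversaries are adaptive, so the complexity of randomized algorithms is open as well.
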